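# Online Kernel Learning at the Minimax Rate with Arbitrary Inputs and Unknown Symmetric Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression with a bounded kernel. The inputs form an arbitrary process, and the outputs carry additive i.i.d. noise with an unknown symmetric unimodal law. A known number $M$ bounds both the reproducing kernel norm of the regression function and the first absolute moment of the noise. Round the noise to a grid of mesh $\delta$, and let $h(\delta)$ be the squared Hellinger distance between the result and its translate by one grid step. Put $r_T=\inf\{\delta:T\delta^2h(\delta)\ge M^2\}$.

We give a one-pass gradient algorithm that learns a nonconvex loss from its own residuals. With high probability, for every $T$, all but a small prescribed fraction of its first $T$ predictions have error $O(r_T)$. For the linear kernel on a Hilbert ball, no algorithm improves this order, even when the noise law is known and the inputs are i.i.d. Neither bound has a logarithmic factor in $T$ or a constant depending on the noise. Under a polynomial growth condition on $h$, the mean absolute error also has order $r_T$. The rounding is essential: the ordinary Hellinger modulus can give a rate that is wrong by a power of $T$.

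**Keywords:** online learning, non-identical sampling, reproducing kernel Hilbert space, unimodal noise, adaptive estimation, minimax rate

## 1. Introduction

An online learning algorithm is usually analyzed after its loss function has been fixed. Hu and Zhou (2009) carried out such an analysis for general convex losses and inputs drawn from changing distributions, in the framework of Smale and Zhou (2009). Their Theorem 10 treats the absolute loss with uniform noise, and they asked for an extension to more general bounded symmetric distributions.

This raises a broader question. Which learning rate does a given noise law permit, and can an online algorithm reach that rate without being told the law? We answer it for symmetric unimodal noise with a finite first moment, in the worst case over bounded kernels and inputs.

### 1.1 Sampling and Noise

Let $K$ be a Mercer kernel on a metric space $X$, scaled so that $K(x,x)\le1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, and write $K_x=K(x,\cdot)$.

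**Definition 1** *A probability distribution $P$ on $\mathbb R$ is symmetric unimodal if it is the sum of an atom at the origin, possibly of mass zero, and an even density $p$ that is nonincreasing on $(0,\infty)$.*

By Khintchine's theorem, these are exactly the mixtures of uniform distributions on intervals $[-\beta,\beta]$ with $\beta\ge0$ (Dharmadhikari and Joag-Dev, 1988). The class contains every mixture of centered symmetric log-concave laws. In particular, it covers Gaussian noise whose variance is drawn afresh, and hidden, at each step.

At step $t$ the learner receives $x_t$, makes a prediction, and observes
$$y_t=f_\rho(x_t)+\xi_t .$$
We assume throughout that $\xi_t$ has a symmetric unimodal law $P$ and is independent of $(x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1})$. With $\xi\sim P$, we also assume
$$\|f_\rho\|_K\le M,\qquad \mathbb E|\xi|\le M. \tag{1}$$
The learner knows $M$ but not $P$. Nothing else is required of the inputs. They may be dependent, their distributions need not converge, and they may be chosen by an adversary who knows $f_\rho$ and the past.

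For $\delta>0$, define the bins $B_j^\delta=[(j-\frac12)\delta,(j+\frac12)\delta)$, $j\in\mathbb Z$.

**Definition 2** *With $\pi_j=P(B_j^\delta)$, the rounded information of $P$ and its critical radius are*
$$h(\delta)=\sum_{j\in\mathbb Z}\big(\sqrt{\pi_j}-\sqrt{\pi_{j-1}}\big)^2,\qquad r_T=\inf\{\delta>0:\ T\delta^2h(\delta)\ge M^2\}. \tag{2}$$

The following examples are verified in the appendix. The estimates of $h$ hold for $0<\delta\le8M$. In the first two examples, the constants depend on $P$ and $M$.

**Example 1** *If $P$ has finite Fisher information, then $h(\delta)\asymp\delta^2$ and $r_T\asymp T^{-1/4}$.*

**Example 2** *If $P$ has a bounded density with a jump, at the boundary of its support or inside it, then $h(\delta)\asymp\delta$ and $r_T\asymp T^{-1/3}$. This includes uniform noise.*

**Example 3** *Let $M=1$. Suppose the noise is zero with probability $\varepsilon\in(0,1/2]$ and standard Gaussian otherwise. Then, uniformly in $\varepsilon$,*
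$$h(\delta)\asymp\delta^2+\frac{\varepsilon^2}{\varepsilon+\delta},\qquad
r_T\asymp\begin{cases}T^{-1/4},&\varepsilon\le T^{-3/8},\\ (\varepsilon^2T)^{-1},&T^{-3/8}\le\varepsilon\le T^{-1/3},\\ (\varepsilon T)^{-1/2},&\varepsilon\ge T^{-1/3}.\end{cases}$$

### 1.2 An Online Algorithm That Learns Its Loss

The algorithm has one parameter $0<\theta\le1/8$. It runs in epochs $k=0,1,\dots$, and epoch $k$ works at resolution $\delta_k=2^{3-k}M$. Its residuals are $e_t=y_t-f_t(x_t)$. We call the derivative of a loss, as a function of the residual, a score.

Each resolution has an elementary score $\psi_k$ and an information estimate $\hat h_k$. Start with $\psi_0=\operatorname{sgn}$, where $\operatorname{sgn}(0)=0$, and $\hat h_0=1$.

For $k\ge1$, let $\hat\pi_j$ be the fraction of the residuals of epoch $k-1$ that lie in $B_j^{\delta_k}$. Put $N_k=\lceil2^{3k/2}/\theta\rceil$. For $1\le j\le N_k$ with $\hat\pi_{j-1}>0$, set $\hat\phi_j=(1-\hat\pi_j/\hat\pi_{j-1})_+$. For all other integers $j$, set $\hat\phi_j=0$. Define
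$$\hat h_k=\sum_j\hat\phi_j^2\hat\pi_{j-1},\qquad \psi_k(z)=\operatorname{sgn}(z)\max_{|i-j|\le2}\hat\phi_i\quad\text{for }|z|\in B_j^{\delta_k}. \tag{3}$$
If $\hat h_k=0$, replace it by $1$.

The elementary scores are then combined. Call $0$ a record. Call $k\ge1$ a record if $\hat h_k/\delta_k^2\ge2\hat h_i/\delta_i^2$, where $i$ is the last record before $k$. For $i\le k$, put
$$w_{i,k}=\max\left\{\min\Big\{1,\frac{(\hat h_k/\hat h_i)^{1/2}}{k-i+1}\Big\},\ \frac{\delta_k}{\delta_i}\mathbf 1_{\{i\text{ is a record}\}}\right\},$$
and let
$$\Psi_k(z)=\operatorname{sgn}(z)\max_{i\le k}w_{i,k}|\psi_i(z)|.$$

**Definition 3** *Let $f_1=0$, and let $\Pi$ be the projection onto the ball of radius $M$ in $\mathcal H_K$. Epoch $k$ consists of $n_k=\lceil M^2/(\theta^2\delta_k^2\hat h_k)\rceil$ consecutive steps*
$$f_{t+1}=\Pi\big(f_t+\theta\delta_k\Psi_k(y_t-f_t(x_t))K_{x_t}\big). \tag{4}$$
*The prediction at step $t$ is $f_t(x_t)$.*

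This is projected online gradient descent (Zinkevich, 2003) with the loss $\int_0^{y-f}\Psi_k(z)\,dz$. The first epoch uses the absolute loss. Later losses are even and nondecreasing in $|y-f|$, but need not be convex. Step $t$ requires one evaluation of $f_t$ and $O(\log(t+1))$ table look-ups.

## 2. Error Bounds

We first state the matching upper and lower bounds. We then specialize to converging marginal distributions and compare with convex losses and earlier work.

### 2.1 The Minimax Rate

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Under the assumptions of Section 1.1, let $0<\tau<1$ and $0<\theta\le c/\log(e/\tau)$. With probability at least $1-\tau$, algorithm (4) satisfies, for all $T\ge1$,*
$$\#\big\{t\le T:\ |f_t(x_t)-f_\rho(x_t)|>C\theta^{-3}r_T\big\}\le C\theta T. \tag{5}$$
*Suppose in addition that, for some $\alpha,c_\alpha>0$,*
$$h(\delta')\ge c_\alpha(\delta'/\delta)^\alpha h(\delta),\qquad0<\delta\le\delta'\le8M. \tag{6}$$
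*Then on the same event, with $C'$ depending only on $\alpha$ and $c_\alpha$,*
$$\frac1T\sum_{t=1}^T|f_t(x_t)-f_\rho(x_t)|\le C'\theta^{-2}r_T,\qquad T\ge1. \tag{7}$$

The algorithm does not use $\alpha$ or $c_\alpha$. Condition (6) holds in Examples 1 and 2.

**Theorem 5** *Let $X$ be the unit ball of $\ell^2$ and $K(x,x')=\langle x,x'\rangle$. There is an absolute constant $c>0$ with the following property. For every $M>0$, every symmetric unimodal $P$ with $\mathbb E|\xi|\le M$, and every $T\ge1$, there is a distribution of i.i.d. inputs such that any algorithm satisfies*
$$\operatorname{Prob}\Big(\#\{t\le T:\ |f_t(x_t)-f_\rho(x_t)|\ge cr_T\}\ge T/6\Big)\ge\frac15$$
*for some $f_\rho$ with $\|f_\rho\|_K\le M$. The algorithm may be randomized, may know $P$ and the input distribution, and may use predictors $f_t$ outside $\mathcal H_K$.*

Take $\tau=1/10$ and a small absolute $\theta$ in Theorem 4. The two theorems then identify $r_T$, up to absolute constants, as the best accuracy that can be guaranteed on more than five sixths of the steps. This holds separately for every admissible noise law and every sample size. Thus knowledge of the noise, identical sampling and unlimited computation together improve the worst-case accuracy by at most a constant factor.

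### 2.2 Learning Rates for Converging Marginal Distributions

In the setting of Hu and Zhou (2009), the samples are independent, and the marginal distributions $\rho_X^{(t)}$ approach a limit in the dual of a Hölder space:
$$\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}\le C_bt^{-b},\qquad b>0. \tag{8}$$
Their kernel condition gives $\|g\|_{C^s(X)}\le C_s\|g\|_K$ for $g\in\mathcal H_K$.

**Corollary 6** *Assume these conditions and those of Theorem 4, including (6). Let $\bar f_T=T^{-1}\sum_{t\le T}f_t$. With probability at least $1-2\tau$, for all $T$,*
$$\|\bar f_T-f_\rho\|_{L^1_{\rho_X}}\le\widetilde Cr_T+\frac{2MC_sC_b}{T}\sum_{t=1}^Tt^{-b},$$
*where $\widetilde C$ depends only on $\theta,\tau,\alpha,c_\alpha$.*

For uniform noise this gives $O(T^{-\min\{1/3,b\}})$ for every $b>0$. The exponents in Theorem 10 of Hu and Zhou are at most $1/5$, are positive only if $b>2/5$, and require more regularity than $f_\rho\in\mathcal H_K$. Their bounds, however, are in the stronger $L^2$ and $\mathcal H_K$ norms.

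### 2.3 Comparison with Convex Losses

For arbitrary inputs and noise of finite variance, the least squares regret bounds of Cesa-Bianchi et al. (1996) yield error $O(T^{-1/4})$. For some noise laws, the standard methods cannot improve this by using another convex loss.

**Proposition 7** *Take $X$ and $K$ as in Theorem 5. Suppose $P$ has a density with $p(z)\le\Lambda\operatorname{Prob}(\xi>z)$ for all $z$. Let $V:\mathbb R\to\mathbb R$ be convex, and consider either of the following methods.*

1. *The function $f_t$ minimizes $\sum_{i<t}V(y_i-f(x_i))+\lambda_t\|f\|_K^2$, with $\lambda_t>0$.*
2. *Starting from $f_1=0$, set $f_{t+1}=(1-\eta_t\lambda_t)f_t+\eta_tV'(y_t-f_t(x_t))K_{x_t}$, where $\eta_t,\lambda_t\ge0$ and $\eta_t(\lambda_t+\operatorname{Lip}V')\le1$.*

*The loss and the parameters may depend on $P,M,T$, but not on the sample. Then the conclusion of Theorem 5 holds for this method with $c'T^{-1/4}$ in place of $cr_T$, where $c'>0$ depends only on $M$ and $\Lambda$.*

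The equal mixture of the uniform law on $[-1,1]$ and the standard Laplace law satisfies this hypothesis. It also falls under Example 2, so algorithm (4) attains $T^{-1/3}$ for it.

### 2.4 Relation to Adaptive Estimation

Estimating a score from residuals is a classical idea (Stone, 1975; Bickel, 1982). Formula (3) is a finite-difference form of score matching (Hyvärinen, 2005). Feng et al. (2024) used score matching to find the asymptotically best convex loss in regular linear models. The quantity $h(\delta)/\delta^2$ is a discrete analogue of the smoothed Fisher information used for location estimation by Gupta et al. (2023).

Faster rates under irregular noise are known in several models. Yi and Neykov (2021) treat linear regression with uniform noise, and Jirak et al. (2014) treat Hölder regression with one-sided errors. Kao et al. (2024) select an $L_q$ loss from the data. Compton and Schramm (2026) use $L_q$ regression to obtain Hellinger modulus rates efficiently in linear models with symmetric log-concave errors. Young et al. (2026) adapt local polynomial regression to an unknown error law. To our knowledge, no earlier result gives a dimension-free minimax rate for each symmetric unimodal law, or attains it with arbitrary inputs.

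The closest comparison is with Compton and Valiant (2025). For a single location parameter, they show that the Hellinger two-point rate is nearly attainable when a unimodal noise law is known. They also show that it is not attainable adaptively, even over symmetric unimodal laws.

In our problem both conclusions are reversed. Adaptation costs only a constant, by Theorems 4 and 5. The Hellinger rate, on the other hand, can be unattainable even with known noise. In Example 3, the unrounded squared Hellinger distance is of order $\varepsilon+\delta^2$. At $\varepsilon=T^{-3/8}$, using it in (2) would give $T^{-5/16}$, whereas the true rate is $T^{-1/4}$.

**Remark 8** *Optimality here is in the worst case over kernels and inputs, and a particular kernel may allow faster rates. We do not treat noise laws that depend on $x$ or are not unimodal. We make no claim in the $L^2$ or $\mathcal H_K$ norm.*

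## 3. Key Analysis for Learning a Score from Residuals

A residual is the sum of the noise and a prediction error. Large prediction errors could hide a sharp feature of the noise, or imitate one. This section gives a condition that rules out both effects.

In Sections 3–5, the symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve absolute constants only. We use the convention $0/0=0$.

### 3.1 Local Flatness of Unimodal Distributions

Fix $\delta$. Let $\mu_j$ and $\mu_j+\Delta_j$ be the minimum and maximum of $\pi_i$ over $|i-j|\le6$. Put
$$R_j=\frac{\Delta_j^2}{\mu_j+\Delta_j},\qquad I_j=[(j-5)\delta,(j+5)\delta].$$
The next lemma underlies both the upper and the lower bound.

**Lemma 9** *The following statements hold.*

*(a) $\sum_jR_j\lesssim h(\delta)$.*

*(b) On $I_j$, the measure $P-(\mu_j/\delta)\,dz$ is nonnegative and has mass at most $11\Delta_j$.*

*(c) If $|z-j\delta|\le4\delta$ and $|z|\ge\delta/4$, then $\mu_j\le\delta p(z)\le\mu_j+44\Delta_j$.*

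**Proof** We have $R_j\le4(\sqrt{\mu_j+\Delta_j}-\sqrt{\mu_j})^2$. The difference in parentheses is bounded by the sum of twelve consecutive absolute increments of $\sqrt\pi$. Cauchy–Schwarz and summation over $j$ give (a).

On $B_i^\delta$ we have $p\ge\pi_{i'}/\delta$, where $i'$ is a neighboring index farther from zero. So $p\ge\mu_j/\delta$ on the eleven bins covering $I_j$. The excess mass in each of these bins is $\pi_i-\mu_j\le\Delta_j$. This proves (b) and the lower bound in (c).

For the upper bound in (c), note that $p\ge p(z)$ on the interval of length $\delta/4$ leading from $z$ toward zero, and apply (b). ■

If $\lambda>0$ and $x,x'\in[\lambda\mu_j,\lambda\mu_j+11\Delta_j]$, then
$$(\sqrt x-\sqrt{x'})^2\le\frac{(11\Delta_j)^2}{\lambda\mu_j+11\Delta_j}\lesssim\max\{1,1/\lambda\}R_j. \tag{9}$$
For nonnegative sequences, write $H(q,q')=\|\sqrt q-\sqrt{q'}\|_{\ell^2}$. Let $\pi^u_j=\operatorname{Prob}(\xi+u\in B_j^\delta)$.

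**Lemma 10** *The following statements hold.*

*(a) If $|u-u'|\le\delta$, then $H(\pi^u,\pi^{u'})^2\lesssim h(\delta)$.*

*(b) If $|u|\le a\delta$ and $0<a\le1/4$, then $H(\pi^u,\pi)^2\lesssim a\,h(\delta)$.*

*(c) For $A\ge1$, we have $A^{-1}h(\delta)\lesssim h(A\delta)\lesssim A^2h(\delta)$.*

**Proof** We prove (a) for histograms on any partition into intervals of a common length $\lambda\delta$, where $1\le\lambda\le2$. After translating the partition, we may take $u=0$. Assign each cell to the index $j$ of the bin that contains its left endpoint. No index is used twice. The cell and its translate both lie in $I_j$, so Lemma 9(b) and (9) bound its contribution by $CR_j$. Now sum over $j$.

For (b), write
$$\pi_j^u-\pi_j=\int_0^u\big\{p((j-\tfrac12)\delta-v)-p((j+\tfrac12)\delta-v)\big\}\,dv.$$
By Lemma 9(c), the absolute value is at most $44a\Delta_j$. Both masses are at least $\mu_j$. The contribution to $H^2$ is therefore at most $(44a\Delta_j)^2/(\mu_j+44a\Delta_j)\lesssim aR_j$.

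For the upper bound in (c), divide each bin of width $A\delta$ into $\lfloor A\rfloor$ equal cells. Refining a partition cannot decrease $H$. Split a translation by $A\delta$ into $\lceil A\rceil$ translations of size at most $\delta$. The general form of (a) and the triangle inequality give the bound.

For the lower bound, use Lemma 9 at scale $A\delta$, with quantities $\mu_i,\Delta_i,R_i$. Consider the block of fine indices $j$ with $j\delta\in B_i^{A\delta}$. The corresponding fine masses $\pi_{j-1},\pi_j$ lie in $[\mu_i/A,\mu_i/A+11\Delta_i]$. Since $\sqrt\pi$ is unimodal, its squared increments over the block sum to at most twice its squared range there. By (9), this is $\lesssim AR_i$. Summing over $i$ finishes the proof. ■

Always $h\le2$. At scale $8M$, Markov's inequality gives $\pi_0\ge3/4$ and $\pi_1\le1/8$, so $h(8M)\ge1/2$. Consequently,
$$h(\delta)\gtrsim(\delta/M)^2\quad(\delta\le8M),\qquad M/\sqrt{2T}\le r_T\le8M. \tag{10}$$

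### 3.2 Bounding the Effect of Prediction Errors

Fix $\delta$ and an integer $N\ge1$, and abbreviate $h(\delta)$ to $h$. Identify $\phi\in[0,1]^N$ with the function equal to $\phi_j$ on $B_j^\delta$ for $1\le j\le N$, and to zero elsewhere. For a nonnegative sequence $q$, define
$$J(\phi;q)=\sum_{j=1}^N\{2\phi_j(q_{j-1}-q_j)-\phi_j^2q_{j-1}\},\qquad W(\phi;q)=\sum_{j=1}^N\phi_j^2(q_{j-1}+q_j).$$
Both are linear in $q$. The vector $\hat\phi$ of Section 1.2 maximizes $J(\cdot\,;\hat\pi)$, and the maximum is the sum defining $\hat h_k$ in (3).

Let $H=H(q,q')$ be computed over the indices $0,\dots,N$. Use the identity $x-x'=(\sqrt x-\sqrt{x'})(\sqrt x+\sqrt{x'})$ and the bounds $0\le\phi_j\le1$. The triangle and Cauchy–Schwarz inequalities give
$$\big|\sqrt{W(\phi;q)}-\sqrt{W(\phi;q')}\big|\le\sqrt2H,\qquad|J(\phi;q)-J(\phi;q')|\lesssim H\big(\sqrt{W(\phi;q)}+H\big). \tag{11}$$

Also,
$$J+\frac W2=\sum_j\Big(2\phi_j-\frac{\phi_j^2}2\Big)(q_{j-1}-q_j).$$
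For $q=\pi^u$, Lemma 10(a) and Cauchy–Schwarz bound the absolute value of this sum by $C\sqrt{hW}$. Hence
$$-Ch-W(\phi;q)\le J(\phi;q)\le Ch-\tfrac14W(\phi;q). \tag{12}$$
By linearity, (12) holds for every mixture of the sequences $\pi^u$. Its upper bound shows that a rare prediction error, however large, can add little to $J$.

To control how much such an error can subtract, let $\phi^*$ be the ideal vector. Its entries are $\phi_j^*=1-\pi_j/\pi_{j-1}$ when $\pi_{j-1}>0$, and zero otherwise.

**Lemma 11** *For every $u\in\mathbb R$, we have $W(\phi^*;\pi^u)\lesssim h+h(\max\{|u|,\delta\})$.*

**Proof** First,
$$W(\phi^*;\pi)\le2\sum_{j\ge1}\frac{(\pi_{j-1}-\pi_j)^2}{\pi_{j-1}}\le4h.$$
For $|u|\le9\delta$, the claim follows from (11) and repeated use of Lemma 10(a).

In general, $W(\phi^*;\pi^u)=\mathbb E\phi^*(\xi+u)^2+\mathbb E\phi^*(\xi+u+\delta)^2$. By Lemma 10(c), it remains to prove
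$$\mathbb E\phi^*(\xi+v)^2\lesssim h+h(|v|),\qquad|v|\ge8\delta.$$

On $[\delta/2,|v|/2]$, the law of $\xi+v$ has density $p(z-v)\le p(z)$. This interval contributes at most $4h$.

For $z>|v|/2$, apply Lemma 9 at scale $|v|$, and let $z\in B_i^{|v|}$. Note that $z-2\delta\ge|v|/4$. Whenever $\phi^*(z)>0$, monotonicity of $p$ and Lemma 9(c) give
$$\phi^*(z)\le1-\frac{p(z+\delta)}{p(z-2\delta)}\le\frac{44\Delta_i}{\mu_i+\Delta_i}.$$
Moreover, $\operatorname{Prob}(\xi+v\in B_i^{|v|})\le\mu_i+\Delta_i$. The remaining contribution is thus $\lesssim\sum_iR_i\lesssim h(|v|)$. ■

### 3.3 Properties of the Learned Score

Let $\psi$ be odd, with $0\le\psi\le1$ on $(0,\infty)$. If $\xi$ is uniform on $[-\beta,\beta]$ and $u>0$, then
$$\mathbb E\psi(\xi+u)=\frac1{2\beta}\int_{|\beta-u|}^{\beta+u}\psi(z)\,dz. \tag{13}$$
For $\beta=0$ the value is $\psi(u)$.

Mixing over $\beta$ gives two facts for every symmetric unimodal law. First, for $u\ge0$, the mean $\mathbb E\psi(\xi+u)$ is nonnegative, and it cannot decrease when $\psi$ is increased on $(0,\infty)$. This form of Anderson's (1955) principle takes the place of convexity. Second,
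$$\mathbb E\psi(\xi+u)^2\le\mathbb E\psi(\xi)^2+|\mathbb E\psi(\xi+u)|. \tag{14}$$
Indeed, $\psi^2\le\psi$ on the interval in (13), and the rest of $[u-\beta,u+\beta]$ lies in $[-\beta,\beta]$.

**Lemma 12** *There is an absolute constant $a\in(0,1/4]$ with the following property. Let $\nu$ be a probability measure on $\mathbb R$, and let $\bar\pi=\int\pi^u\,d\nu(u)$. Suppose that $\pi_N\le h/4$, that*
$$\int_{|u|>a\delta}\big\{h+h(\max\{|u|,\delta\})\big\}\,d\nu(u)\le ah, \tag{15}$$
*and that a histogram $\hat\pi$ satisfies*
$$\sum_{j=0}^N\big(\sqrt{\hat\pi_j}-\sqrt{\bar\pi_j}\big)^2\le ah. \tag{16}$$
*Then the pair $(\hat h,\psi)$ constructed by (3) satisfies*
$$\hat h\asymp h,\qquad\mathbb E\psi(\xi+u)^2\lesssim h,\qquad\mathbb E\psi(\xi+u)\gtrsim\frac{hu}{\delta}\qquad(0\le u\le\delta). \tag{17}$$

**Proof** We choose $a$ sufficiently small as the proof proceeds. There are three steps.

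*First we bound $\hat h$ from below.* Since $\pi_j$ is nonincreasing for $j\ge0$,
$$J(\phi^*;\pi)\ge\sum_{j=1}^N(\sqrt{\pi_{j-1}}-\sqrt{\pi_j})^2\ge\frac h2-\pi_N\ge\frac h4.$$
For $|u|\le a\delta$, Lemma 10(b) and (11) give $J(\phi^*;\pi^u)\ge(\frac14-C\sqrt a)h$.

By (15), the remaining shifts have $\nu$-mass at most $a$. By (12), Lemma 11 and (15), they contribute at least $-Cah$ to $J(\phi^*;\bar\pi)$. Lemma 11 and (15) also give $W(\phi^*;\bar\pi)\lesssim h$. Now (11) and (16) yield
$$\hat h\ge J(\phi^*;\hat\pi)\ge(\tfrac14-C\sqrt a)h\ge h/5.$$

*Next we transfer the maximizer to the true noise law.* Write $\bar W=W(\hat\phi;\bar\pi)$. By (11) and (12),
$$0<\hat h\le Ch-\bar W/4+C\sqrt{ah}\,\big(\sqrt{\bar W}+\sqrt{ah}\big).$$
Thus $\bar W\lesssim h$ and $\hat h\lesssim h$. A second use of (11) gives $J(\hat\phi;\bar\pi)\ge h/6$.

By (12), the shifts with $|u|>a\delta$ contribute at most $Cah$ to this value. Hence some $u$ with $|u|\le a\delta$ has $J(\hat\phi;\pi^u)\ge h/7$. For this $u$, (12) forces $W(\hat\phi;\pi^u)\lesssim h$. Lemma 10(b) and (11) then give $W(\hat\phi;\pi)\lesssim h$ and $J(\hat\phi;\pi)\ge h/8$. In particular,
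$$\mathbb E\hat\phi(\xi+\delta)-\mathbb E\hat\phi(\xi)\ge h/16. \tag{18}$$

*Finally we pass from $\hat\phi$ to $\psi$.* By (11) and Lemma 10(a), we have $\mathbb E\hat\phi(\xi+v)^2\lesssim h$ for $|v|\le3\delta$. The second assertion of (17) follows from the symmetry of $P$ and the inequality
$$\psi(z)^2\le\sum_{|i|\le2}\{\hat\phi(z+i\delta)^2+\hat\phi(-z+i\delta)^2\}.$$

For the third assertion, let $0<u\le\delta$, and first let $\xi$ be uniform on $[-\beta,\beta]$. Put $\Phi=\max_{[\beta,\beta+\delta]}\hat\phi$. Each point of the interval in (13) is within $2\delta$ of every point of $[\beta,\beta+\delta]$. So $\psi\ge\Phi$ in the interior of that interval, and
$$\mathbb E\psi(\xi+u)\ge\Phi\frac{\min\{\beta,u\}}\beta\ge\frac u\delta\,\Phi\frac{\min\{2\beta,\delta\}}{2\beta}\ge\frac u\delta\big\{\mathbb E\hat\phi(\xi+\delta)-\mathbb E\hat\phi(\xi)\big\}.$$
The inequality between the two ends also holds for $\beta=0$, because $\psi(u)\ge\hat\phi(\delta)$. Mix over $\beta$ and apply (18). ■

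## 4. Bounds for the Prediction Error

By scaling, assume $M=1$ in this section. Write $h_k=h(\delta_k)$ and $U_t=f_\rho(x_t)-f_t(x_t)$. Then $e_t=\xi_t+U_t$ and $|U_t|\le2$.

Call the index $k$ *good* if $(\hat h_k,\psi_k)$ satisfies (17) at scale $\delta_k$. The absolute constants in this definition are fixed once, so that they cover both Lemma 12 and the index $0$. This is possible because $h_0\asymp1$ and, by unimodality,
$$\mathbb E\operatorname{sgn}(\xi+u)=\operatorname{Prob}(|\xi|<u)\ge\frac u{\delta_0}\operatorname{Prob}(|\xi|<\delta_0)\ge\frac{u}{2\delta_0},\qquad0<u\le\delta_0.$$

**Lemma 13** *Suppose $0,\dots,k$ are good. Put $\delta=\delta_k$, $h=h_k$, and*
$$m(u)=\mathbb E\Psi_k(\xi+u),\qquad v(u)=\mathbb E\Psi_k(\xi+u)^2,\qquad\ell(u)=um(u)/\delta.$$
*For $|u|\le2$,*
$$v(u)\lesssim h+|m(u)|\mathbf 1_{\{|u|>\delta\}}, \tag{19}$$
$$\ell(u)\gtrsim h\min\{1,u^2/\delta^2\}+h(|u|)\mathbf 1_{\{|u|>\delta\}}+\frac{hu^2}{(k+1)\delta}. \tag{20}$$
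*Under (6), also $|m(u)|\ge c'h$ for $\delta<|u|\le2$, where $c'>0$ depends only on $\alpha,c_\alpha$.*

**Proof** By symmetry, take $u\ge0$. For $u\le\delta$, (17) gives
$$v(u)\lesssim\sum_{i\le k}w_{i,k}^2h_i\lesssim\sum_{i\le k}\frac h{(k-i+1)^2}+\delta^2\sum_{\text{records }i\le k}\frac{\hat h_i}{\delta_i^2}.$$
The last sum is at most twice its last term, which is $\lesssim h/\delta^2$ by Lemma 10(c). So $v(u)\lesssim h$. For $u>\delta$, apply (14). This proves (19).

The monotonicity noted after (13) gives, for each $i\le k$,
$$m(u)\gtrsim w_{i,k}h_iu/\delta_i,\qquad0\le u\le\delta_i. \tag{21}$$
We treat the three terms of (20) separately.

Taking $i=0$ gives the third term, since $w_{0,k}\gtrsim\sqrt h/(k+1)\gtrsim h/(k+1)$. Taking $i=k$ gives the first term when $u\le\delta$.

Now let $\delta_{i+1}<u\le\delta_i$ with $i<k$. By (21),
$$m(u)\gtrsim\min\Big\{h_i,\ \frac{\sqrt{hh_i}}{k-i+1}\Big\}. \tag{22}$$
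We have $u/\delta\gtrsim2^{k-i}$, and $h_i\gtrsim2^{-(k-i)}h$ by Lemma 10(c). Hence $\ell(u)\gtrsim h$, which is the first term. Under (6) we have $h_i\ge c_\alpha2^{\alpha(k-i)}h$, so (22) also gives $m(u)\ge c'h$.

For the second term, let $i'$ be the last record not exceeding $i$. Then $\hat h_{i'}/\delta_{i'}^2\ge\hat h_i/(2\delta_i^2)$. Applying (21) to $i'$ gives
$$\ell(u)\gtrsim u^2h_{i'}/\delta_{i'}^2\gtrsim h_i\asymp h(u).$$
This completes the proof. ■

We use one standard martingale inequality. Let $Y_t$ be adapted with $|Y_t|\le1$, and let $\mathbb E_t$ denote conditional expectation given the preceding $\sigma$-field. With probability at least $1-e^{-L}$,
$$\sum_{t\le n}(Y_t-\mathbb E_tY_t-\mathbb E_tY_t^2)\le L\qquad\text{for all }n. \tag{23}$$
This follows from $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales.

Unless stated otherwise, $\mathbb E_t$ conditions on the past and on $x_t$. The starting time, length and score of an epoch are determined before it begins, and we argue conditionally on them.

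**Lemma 14** *Let $\theta\le c/\log(e/\tau)$ with $c$ small enough. Given that $0,\dots,k$ are good, with probability at least $1-\tau2^{-k-2}$,*
$$\frac1{n_k}\sum_{t\in\text{epoch }k}\ell(U_t)\lesssim\theta h_k. \tag{24}$$

**Proof** We track the distance to $f_\rho$, as in the analysis of generalized linear models by Kakade et al. (2011). Keep the notation of Lemma 13, and put
$$Z_t=-2\theta\delta\Psi_k(e_t)U_t+\theta^2\delta^2\Psi_k(e_t)^2.$$
The reproducing property and the nonexpansiveness of $\Pi$ give
$$\|f_{t+1}-f_\rho\|_K^2\le\|f_t-f_\rho\|_K^2+Z_t.$$
Therefore $\sum Z_t\ge-4$ over the epoch. Also $|Z_t|\le5\theta\delta$.

Lemma 13 implies $v(u)\lesssim h+\ell(u)$ and $u^2v(u)\lesssim(k+1)\delta\ell(u)$ for $|u|\le2$. Hence
$$\mathbb E_tZ_t\le-2\theta\delta^2\ell(U_t)+C\theta^2\delta^2(h+\ell(U_t)),$$
$$\mathbb E_tZ_t^2\lesssim\theta^2\delta^3(k+1)\ell(U_t)+\theta^4\delta^4h.$$

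Take $\zeta=c_1/(\theta\delta(k+1))$ with a small absolute constant $c_1$. Then $|\zeta Z_t|\le1$ and
$$\mathbb E_tZ_t+\zeta\mathbb E_tZ_t^2\le-\theta\delta^2\ell(U_t)+C\theta^2\delta^2h.$$
Apply (23) with $Y_t=\zeta Z_t$ and $L=\zeta$. With probability at least $1-e^{-\zeta}$,
$$\theta\delta^2\sum\ell(U_t)\le5+C\theta^2\delta^2hn_k.$$
Since $n_k\asymp(\theta^2\delta^2h)^{-1}$, this is (24). Finally, $\zeta\gtrsim(k+1)/\theta$, so $e^{-\zeta}\le\tau2^{-k-2}$. ■

### 4.1 Proof of Theorem 4

*First we show that every index is good.* Suppose $0,\dots,k$ are good. We check the hypotheses of Lemma 12 at scale $\delta_{k+1}$, with $N=N_{k+1}$. Let $\nu$ be the empirical distribution of the errors $U_t$ in epoch $k$. Recall that $h_{k+1}\asymp h_k\gtrsim4^{-k}$.

Unimodality gives
$$1\ge\mathbb E|\xi|\ge2\sum_{j=1}^N(j-\tfrac12)\delta_{k+1}\pi_N=N^2\delta_{k+1}\pi_N.$$
So $\pi_N\lesssim\theta^24^{-k}$, which is at most $h_{k+1}/4$ for small $\theta$.

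By (20) and Lemma 10(c), the integrand in (15) is $\lesssim\ell(u)/a^2$ for $a\delta_{k+1}<|u|\le2$. Thus (24) implies (15) for small $\theta$.

For (16), write $n=n_k$, $\hat S_j=n\hat\pi_j$ and
$$S_j=n\bar\pi_j=\sum_t\mathbb E_t\mathbf 1\{e_t\in B_j^{\delta_{k+1}}\}.$$
Apply (23) to $\pm\lambda$ times these indicators, for $0\le j\le N$ and $\lambda=2^{-i}$ with $0\le i\le\log_2n$. Since $n\lesssim16^k/\theta^2$, we may take $L=C(k+\log(e/(\theta\tau)))$ in a union bound. With probability at least $1-\tau2^{-k-2}$, all the inequalities
$$|\hat S_j-S_j|\le\lambda S_j+L/\lambda$$
then hold.

If $S_j\le L$, use $\lambda=1$. Otherwise use a $\lambda$ between $\sqrt{L/S_j}$ and $2\sqrt{L/S_j}$. In both cases $(\hat S_j^{1/2}-S_j^{1/2})^2\le9L$. The left side of (16) is therefore at most
$$9(N+1)L/n\lesssim\theta2^{-k/2}Lh_k\lesssim\theta\log\big(e/(\theta\tau)\big)h_k.$$
This is at most $ah_{k+1}$ when the constant $c$ in the theorem is small enough.

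Lemma 12 now shows that $k+1$ is good. Its conclusion has the same constants at every scale, so constants do not accumulate in the induction. Summing the failure probabilities, we find that with probability at least $1-\tau$, every index is good and (24) holds in every epoch. We work on this event.

*Next we compare $\delta_k$ with $r_T$.* Let step $T$ belong to epoch $k$. By Lemma 10(c), we have $n_i\lesssim2^{-(k-i)}n_k$ for $i\le k$. Hence $T\lesssim n_k$, that is, $T\delta_k^2h_k\lesssim\theta^{-2}$. For $\delta\le\delta_k$, the same lemma gives
$$T\delta^2h(\delta)\lesssim(\delta/\delta_k)\theta^{-2}.$$
By (2), it follows that
$$\delta_k\lesssim\theta^{-2}r_T. \tag{25}$$
If $k=0$, both conclusions follow from $|U_t|\le\delta_0$. So assume $k\ge1$. Then $n_k\lesssim n_{k-1}\le T$.

*Finally we count the errors.* The epochs with $\delta_i>\delta_k/\theta$ have total length $\lesssim\theta n_k$. In any other epoch $i\le k$, (20) and (24) show that at most $C\theta n_i$ steps have $|U_t|>\delta_i$. Thus at most $C\theta T$ of the first $T$ steps have $|U_t|>\delta_k/\theta$. Together with (25), this proves (5).

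Under (6), Lemma 13 gives $|U_t|\le\delta_i+\delta_i\ell(U_t)/(c'h_i)$ in epoch $i$, where $\ell$ is the function belonging to that epoch. By (24), the errors in the epoch sum to at most $C'\delta_in_i$. Condition (6) also gives
$$\delta_in_i\lesssim c_\alpha^{-1}2^{-(k-i)}\delta_kn_k.$$
Sum over $i\le k$ and use (25) to obtain (7). ■

### 4.2 Proof of Corollary 6

Apply (23) to $Y_t=-|U_t|/4$, now conditioning on the past but not on $x_t$. Since $Y_t^2\le|Y_t|/2$, with probability at least $1-\tau$ we have, for all $T$,
$$\sum_{t\le T}\int_X|f_t-f_\rho|\,d\rho_X^{(t)}\le2\sum_{t\le T}|U_t|+8\log(1/\tau).$$
The function $|f_t-f_\rho|$ has $C^s$ norm at most $2C_s$. By (8), replacing $\rho_X^{(t)}$ by $\rho_X$ changes its integral by at most $2C_sC_bt^{-b}$. The result follows from (7), convexity of the norm, and the bound $1/T\lesssim r_T$ from (10). ■

## 5. A Lower Bound for All Algorithms

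The usual construction places independent signs on orthogonal inputs. It is too easy for the noise of Example 3, because two equal outputs at the same input reveal the function value exactly. We conceal such fine structure by adding random digits at all finer scales.

The number of free digits triples each time their size is halved. A factor below four keeps the norm bounded. A factor above two keeps the second moment of the likelihood ratio under control.

The analytic ingredient is the next lemma. Its bound involves the supremum of only one of the two densities.

**Lemma 15** *Let $\kappa,\kappa'$ be bounded probability densities on $[-3\delta,3\delta]$, and put $D=\delta\|\kappa\|_\infty$. Let $g=P*\kappa$ and $g'=P*\kappa'$. Let $g_0$ be the convolution of $P$ with the uniform density on $[-3\delta,3\delta]$. Then*
$$\int\frac{gg'}{g_0}\le1+CD\,h(\delta).$$

**Proof** The functions $g,g'$ vanish where $g_0$ does, so
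$$\int\frac{gg'}{g_0}-1=\int\frac{(g-g_0)(g'-g_0)}{g_0}.$$
Note that $D\ge1/6$. On $B_j^\delta$, Lemma 9(b) places both $\delta g$ and $\delta g_0$ in $[\mu_j,\mu_j+11D\Delta_j]$. Also $g\le6Dg_0$. Hence, on this bin,
$$\frac{|g-g_0|}{g_0}\lesssim D\min\Big\{1,\frac{\Delta_j}{\mu_j}\Big\}\lesssim\frac{D\Delta_j}{\mu_j+\Delta_j}.$$

By Lemma 9(b) again, $g'-\mu_j/\delta$ and $g_0-\mu_j/\delta$ are nonnegative on the bin, and each has integral at most $11\Delta_j$ there. Thus $\int_{B_j^\delta}|g'-g_0|\le22\Delta_j$. The bin contributes $\lesssim DR_j$, and Lemma 9(a) completes the proof. ■

### 5.1 Proof of Theorem 5

Let $\delta=r_T/(2A)$, where $A$ is a large absolute constant, and put $d=\lfloor M^2/(90\delta^2)\rfloor$. By (10), $d\ge1$. By (2), $T(r_T/2)^2h(r_T/2)<M^2$. Lemma 10(c) then gives
$$Th(\delta)\lesssim d/A. \tag{26}$$
The proof has four steps.

*First we construct the inputs and a prior.* Put $d_j=3^jd$ and $\gamma_j^2=0.1\cdot0.9^j$ for $j\ge0$. Take orthonormal vectors $\mathbf e_{j,i}$, $1\le i\le d_j$. An input is the unit vector
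$$x=\sum_{j\ge0}\gamma_j\mathbf e_{j,i_j},$$
where the indices $i_j$ are independent and uniform.

For independent uniform signs $\sigma_{j,i}$, define a linear function by
$$f_\sigma(\mathbf e_{0,i})=2\delta\sigma_{0,i}/\gamma_0,\qquad f_\sigma(\mathbf e_{j,i})=2^{-j}\delta\sigma_{j,i}/\gamma_j\quad(j\ge1).$$
Then
$$f_\sigma(x)=2\delta\sigma_{0,i_0}+\sum_{j\ge1}2^{-j}\delta\sigma_{j,i_j},\qquad\|f_\sigma\|_K^2=10d\delta^2\Big(4+\sum_{j\ge1}(5/6)^j\Big)\le M^2.$$
The value $f_\sigma(x)$ has sign $\sigma_{0,i_0}$, and its absolute value lies in $[\delta,3\delta]$. A prediction with the wrong sign therefore has error at least $\delta$. Here a zero prediction counts as positive.

Choose $L$ so that $T^2\sum_{j>L}d_j^{-1}\le1/20$. With probability at least $19/20$, no two of the $T$ inputs share an index at any level beyond $L$. Given such inputs, the sums over $j>L$ are independent and uniform on $[-2^{-L}\delta,2^{-L}\delta]$.

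We work in the modified model in which these sums are always replaced by fresh uniform variables. This changes the joint law of the data and $\sigma_0=(\sigma_{0,i})_{i\le d}$ by at most $1/20$ in total variation.

*Next we compute a second moment.* In the modified model, the output density given $\sigma$ and $x$ is $g_{\sigma,x}=P*\kappa_{\sigma,x}$. Here $\kappa_{\sigma,x}$ is uniform on an interval of length $2^{1-L}\delta$ inside $[-3\delta,3\delta]$. Distinct digit strings $(\sigma_{j,i_j})_{j\le L}$ give intervals with disjoint interiors.

Let $Q$ be the law of $T$ samples with the same input distribution and with independent outputs of density $g_0$. Let $P_{\sigma_0}$ be the law of the data given $\sigma_0$. The usual second moment identity for mixtures (Ingster and Suslina, 2003) reads
$$1+\chi^2(P_{\sigma_0}\|Q)=\mathbb E_{\sigma,\sigma'}\Big(\mathbb E_x\int\frac{g_{\sigma,x}g_{\sigma',x}}{g_0}\Big)^T, \tag{27}$$
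where $\sigma,\sigma'$ agree at level $0$ and are independent at levels $1,\dots,L$.

Fix $\sigma,\sigma'$. For a random input, the pairs $(b_j,b_j')=(\sigma_{j,i_j},\sigma'_{j,i_j})$ are independent across levels. Condition on $b_0',\dots,b_L'$. This fixes $\kappa_{\sigma',x}$. The conditional average of $\kappa_{\sigma,x}$ has essential supremum
$$\frac1{2\delta}\prod_{j=1}^L2\max_{b=\pm1}\operatorname{Prob}(b_j=b\mid b_j').$$
The mean of the $j$th factor is
$$1+\sum_{b'=\pm1}\big|\mathbb E[b_j\mathbf 1_{\{b_j'=b'\}}]\big|=1+\omega_j,$$
where
$$\omega_j=\max\Big\{\Big|\frac1{d_j}\sum_i\sigma_{j,i}\Big|,\ \Big|\frac1{d_j}\sum_i\sigma_{j,i}\sigma'_{j,i}\Big|\Big\}.$$
Put $G=\prod_{j=1}^L(1+\omega_j)$. Lemma 15 and (27) give
$$1+\chi^2(P_{\sigma_0}\|Q)\le\mathbb E\exp\{CTh(\delta)G\}. \tag{28}$$

*Then we bound the information in the data.* We have $\omega_j\le1$, and Hoeffding's inequality gives $\operatorname{Prob}(\omega_j>u)\le4e^{-d_ju^2/2}$.

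If $G>2^ke$ for an integer $k\ge0$, then $\sum_{j>k}\omega_j>1$. So $\omega_{k+i}>\frac12(2/3)^i$ for some $i\ge1$. Consequently,
$$\operatorname{Prob}(G>2^ke)\le4\sum_{i\ge1}\exp\{-d3^k(4/3)^i/8\}\lesssim\exp\{-d3^k/8\}.$$
It follows, uniformly in $L$, that
$$\mathbb Ee^{dG/(32e)}\le e^{d/32}+C\sum_{k\ge0}\exp\{d2^k/16-d3^k/8\}\le e^{Cd}.$$

By (26), the coefficient of $G$ in (28) is at most $d/(32e)$ when $A$ is large. Jensen's inequality therefore bounds the logarithm of the right side of (28) by $CTh(\delta)$.

Let $I$ denote mutual information. Since the signs are independent, for $A$ large enough,
$$\sum_{i=1}^dI(\sigma_{0,i};\text{data})\le I(\sigma_0;\text{data})\le\mathbb E\log\big(1+\chi^2(P_{\sigma_0}\|Q)\big)\le CTh(\delta)\le\frac d{50}.$$

*Finally we count sign errors.* The input $x_t$ is independent of the signs and of the earlier data, and its index $i_0$ is uniform. By Pinsker's inequality, any prediction at step $t$ has the wrong sign with probability at least
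$$\frac12-\frac1d\sum_{i=1}^d\sqrt{I(\sigma_{0,i};\text{data})/2}\ge\frac25.$$
In the original model, this probability is at least $2/5-1/20>1/3$.

The fraction of sign errors thus lies in $[0,1]$ and has mean at least $1/3$. So it is at least $1/6$ with probability at least $1/5$. This holds on average over $\sigma$, and hence for some $\sigma$. Taking $f_\rho=f_\sigma$ proves the theorem. ■

## Appendix A.

We verify the examples and the statement about convex losses.

### A.1 Proof of Examples 1–3

If $P$ has finite Fisher information $\mathcal I$, then data processing gives
$$h(\delta)\le\int\big(\sqrt{p(z)}-\sqrt{p(z-\delta)}\big)^2dz\le\mathcal I\delta^2/4.$$
The matching lower bound is in (10).

For a bounded density, unimodality gives $h(\delta)\le2\pi_0\le2\delta\|p\|_\infty$. Suppose the density has a jump. For small $\delta$, consider the two neighbors of the bin containing it. The square roots of their masses differ by at least a constant times $\sqrt\delta$. Together with (10) for larger $\delta$, this gives $h(\delta)\asymp\delta$.

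In Example 3, the Gaussian part alone has rounded information of order $\delta^2$, and its central bin has mass $\gamma\asymp\delta$. The atom increases the absolute value of each of the two central increments of $\sqrt\pi$ by
$$\sqrt{\gamma+\varepsilon}-\sqrt\gamma\asymp\varepsilon/\sqrt{\varepsilon+\delta},$$
and it changes no other increment. This proves the formula for $h$.

In each case, the expression for $r_T$ follows by substitution in (2). ■

### A.2 Proof of Proposition 7

Put $\delta=c'T^{-1/4}$ and $d=\lfloor M^2/\delta^2\rfloor$. Take $c'$ small enough that $d\ge1$ and $\Lambda\delta\le1/4$. Draw the inputs uniformly from $d$ orthonormal vectors. Let $f_\rho$ take independent uniform values $\pm\delta$ on these vectors.

Both methods decouple across coordinates. Given the inputs, a prediction at one of the vectors is a nondecreasing function of the earlier outputs at that vector, and depends on no other output. For the first method, this holds because the one-sided derivatives of the strictly convex coordinate objective are nonincreasing in each output. For the second, the step size condition makes each update nondecreasing in both the old coordinate and the output.

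Let $S(z)=\operatorname{Prob}(\xi>z)$. The hypothesis gives
$$S(z-\delta)\le(1+2\Lambda\delta)S(z),\qquad S(z+\delta)\ge(1-\Lambda\delta)S(z).$$
Let $Q_\pm$ have density $(1\pm2\Lambda\delta\operatorname{sgn}z)p(z)$. These inequalities and the symmetry of $P$ show that $Q_+$ is stochastically larger than $\xi+\delta$, and that $Q_-$ is stochastically smaller than $\xi-\delta$. Replacing the two output laws by $Q_\pm$ can therefore only decrease the probability of a sign error.

The Kullback–Leibler divergence between $Q_+$ and $Q_-$ is $O(\Lambda^2\delta^2)$. The expected number of earlier visits to the current input is at most $T/d$. By Pinsker's inequality, each prediction has the wrong sign with probability at least
$$\frac12-C\Lambda\delta\sqrt{T/d}\ge\frac13$$
when $c'$ is small. The last paragraph of Section 5.1 completes the proof. ■
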